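\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb, hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{{\cal A}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\relu}{relu}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal stopping with two hidden layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
Becker, Cheridito and Jentzen showed that sufficiently wide neural networks of any fixed depth can make
almost optimal stopping decisions. The known size bounds that avoid the curse of dimensionality
let the depth grow with the number of exercise dates. We prove that two hidden layers are enough.
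For affine dynamics and rewards whose level sets have $r$ faces, an $\varepsilon$-optimal rule exists with
widths $rQ$ and $Q$. The number $Q$ does not depend on the dimension or on the law of the process, and for fixed
$\varepsilon$ it is polynomial in the number of dates. For a Bermudan max-call option on $d$ assets, $O(d)$ parameters
per network suffice, uniformly in the number of dates. Linear growth in $d$ is optimal at every depth, and in general
it cannot be achieved with one hidden layer.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $X = (X_n)_{n=0}^N$ be a Markov process in $\R^d$ and $g$ a reward function. We are interested in
stopping times $\tau$ that almost maximize $\E\, g(\tau,X_\tau)$ and have a simple description.
Becker, Cheridito and Jentzen \cite{BCJ} proposed to make the decision at each date with a ReLU network of
prescribed depth $I$, that is, with $I-1$ hidden layers. Their Theorem 1, Proposition 4 and Corollary 5 show that
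for every $I \ge 2$, such rules come within $\varepsilon$ of the optimal value if the hidden layers are wide enough.
The proof gives no bound on the widths. In their experiments, $I = 3$ and the widths grow linearly in $d$.

Related methods have since been developed and analyzed; see, e.g., \cite{BCJW, RST, BBHPS}. The rates
obtained for networks in \cite{BBHPS} deteriorate with the dimension. The closest quantitative result is due to
Gonon \cite{Go}. Under Lipschitz, moment and approximability conditions, he showed that value functions and continuation
values can be approximated by networks of size $\kappa d^{\mathfrak q} \varepsilon^{-\mathfrak r}$; see \cite{YW} for
dual martingales and \cite{GHJW} for European options. In \cite{Go, YW} the horizon $N$ is fixed, the constants and
exponents may depend on it, and the networks follow the dynamic programming recursion, so that layers are added at every date.
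Chen and Goldberg \cite{CG} found a simulation algorithm whose cost is polynomial in $N$ for fixed $\varepsilon$, but it
nests about $1/\varepsilon$ conditional expectations of pathwise minima. It was recently shown that every ReLU network can be
rewritten exactly with two hidden layers \cite{BHRSY}. Such a rewriting cannot preserve the size: already the maximum of $d$
numbers then needs of order $d^2$ nodes; see \cite{SRV, Zi} and the references there. To our knowledge, it has remained open
whether the fixed-depth rules of \cite{BCJ} can have width polynomial in $d$.

In this paper we bound the widths for every $I \ge 3$. Suppose, for instance, that $X_{n+1}$ is a random
affine function of $X_n$ and that $g(n,\cdot) \in [0,1]$ is a nondecreasing function of a maximum of $r$ affine functions.
Then Theorem \ref{thm:main} gives an $\varepsilon$-optimal rule whose networks have two hidden layers of widths
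\begin{equation} \label{widths}
q_1 \le r\, Q \quad \mbox{and} \quad q_2 \le Q, \qquad \mbox{where} \quad Q = (N+1)^{\exp(C \log^2 (2/\varepsilon))}
\end{equation}
and $C$ is an absolute constant. The dimension does not appear, and no continuity or moment condition is imposed on the model.
For options on the best or worst of $d$ assets, $r = d$. So, compared with \cite{Go}, the depth is $3$ for all $N$,
the exponent of $d$ is $1$, the dependence on $N$ is polynomial, and the guarantee is for the stopping rule itself.
We also show that neither the depth nor the exponent of $d$ can be lowered. On the other hand, unlike the bound in \cite{Go},
\eqref{widths} is far from polynomial in $1/\varepsilon$. It is an existence result, with constants too large for practical
use. We do not bound the size of the weights or analyze their training.

The main step holds for all Markov processes. It approximates the value function uniformly by a signed mixture of
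events of the form ``on each of $D$ simulated paths, the reward stays below a given level'', where $D$ depends only on
$\varepsilon$. To obtain it, we use an entropy-regularized Bellman equation; see, e.g., \cite{DFX, FLC, So} for such
regularizations. We choose its reference intensity so that the solution is holomorphic in the inverse temperature on a sector
that does not depend on $N$. The solution at low temperature can then be recovered from finitely many Taylor coefficients at infinite temperature.
This last idea is Barvinok's interpolation method for partition functions \cite{Bv}.

Section \ref{sec:upper} contains the setup, the approximation of the value function and the construction of the networks.
In Section \ref{sec:lower} we prove the two lower bounds. In Section \ref{sec:ex} we apply the results to the three
examples of \cite{BCJ}. In two of them, the dependence on $N$ disappears.

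\section{Stopping rules of fixed depth}
\label{sec:upper}

Let $N$ and $d$ be positive integers, and let
\[
X_{n} = \Phi_{n}(X_{n-1}, \xi_{n}) \in \R^d, \quad n = 1, \dots, N,
\]
for measurable maps $\Phi_n$ and independent $X_0, \xi_1, \dots, \xi_N$.\footnote{Every $\R^d$-valued Markov process
has the law of a process of this form.} We write $X^{n,x}_m$, $m \ge n$, for the process started from $x$ at time $n$.
It is a function of $x$ and the noise $\xi = (\xi_1, \dots, \xi_N)$. Set $P_n h(x) = \E\, h(X^{n,x}_{n+1})$.
Unless stated otherwise, the reward is a measurable function $g \colon \{0, \dots, N\} \times \R^d \to [0,1]$. Let
\[
V_n = \sup_{n \le \tau \le N} \E\, g(\tau, X_\tau),
\]
where $\tau$ runs over the stopping times of the filtration generated by $X$. Measurable stopping decisions
$f_0, \dots, f_{N-1} \colon \R^d \to \{0,1\}$, together with $f_N \equiv 1$, define the stopping times
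\begin{equation} \label{tau}
\tau_n = \min \{m \ge n : f_m(X_m) = 1\}.
\end{equation}
We use the basic properties of the Snell envelope freely; see, e.g., \cite{PS}.

\subsection{Expressing value functions in terms of no-touch events}

A {\em no-touch set} at time $n$ is a set of the form
\[
\{x \in \R^d : g(m, X^{n,x}_m) \le c \mbox{ for all } m \in {\cal S}\}
\]
for a level $c \in \R$, a set of dates ${\cal S} \subseteq \{n, \dots, N\}$ and a fixed value of the noise.
A {\em $k$-cell} is an intersection of at most $k$ no-touch sets, each with its own level, dates and noise. The empty
intersection is $\R^d$. We denote by $\cA_n(k,w)$ the set of functions
\begin{equation} \label{mix}
h(x) = \E[Y 1_{\cal C}(x)],
\end{equation}
where, on some probability space, $Y$ is a random variable with $|Y| \le w$ and ${\cal C}$ is a random $k$-cell at time $n$ such
that $(\omega,x) \mapsto 1_{{\cal C}(\omega)}(x)$ is measurable. For $h \in \cA_n(k,w)$, $h' \in \cA_n(k',w')$ and $c \in \R$, one has
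\begin{equation} \label{rules}
\begin{aligned}
& ch \in \cA_n(k,|c|w), && h + h' \in \cA_n(\max\{k,k'\}, w+w'),\\
& hh' \in \cA_n(k+k', ww'), \quad && P_{n-1} h \in \cA_{n-1}(k,w).
\end{aligned}
\end{equation}
For the sum, select one of the two representations with probabilities proportional to $w$ and $w'$ and rescale. For the product,
take them independent. For the last rule, note that the preimage of a $k$-cell at time $n$ under $\Phi_n(\cdot,\xi_n)$
is a $k$-cell at time $n-1$.

We need the following inequality for the complex logarithm of a sum.

\begin{lemma} \label{lem:cone}
Let $\lambda > 0$ and $\Lambda(z) = \re z + \lambda |\im z|$. If $z, z_1, z_2 \in \mathbb{C}$ satisfy
$e^z = e^{z_1} + e^{z_2}$ and $|\im z| \le 1$, then $e^{\Lambda(z)} \le e^{\Lambda(z_1)} + e^{\Lambda(z_2)}$.
\end{lemma}

\begin{proof}
By conjugation, we can assume $\im z \ge 0$. For $\psi \ge -\pi$, one has $\cos \psi + \lambda \sin \psi \le e^{\lambda \psi}$.
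Indeed, the left side is at most $1 + \lambda \psi$ for $\psi \ge 0$, equals
$(1 + \lambda \tan \psi) \cos \psi \le e^{\lambda \tan \psi} \le e^{\lambda \psi}$ on $(-\pi/2,0)$, and is nonpositive on
$[-\pi,-\pi/2]$. So $\psi_j = \im (z_j - z)$ satisfies
\[
\cos \psi_j + \lambda \sin \psi_j \le e^{\lambda(|\im z_j| - \im z)}
\]
if $\psi_j \ge -\pi$. The same is true if $\psi_j < -\pi$, because then the right side is at least
$e^{\lambda(\pi - 2)} \ge 1 + \lambda$. Hence,
\[
1 = \re \Big[(1 - i\lambda) \sum_{j=1}^2 e^{z_j - z}\Big]
= \sum_{j=1}^2 e^{\re(z_j - z)} (\cos \psi_j + \lambda \sin \psi_j) \le \sum_{j=1}^2 e^{\Lambda(z_j) - \Lambda(z)}.
\qedhere
\]
\end{proof}

Fix an integer $K \ge 10$. We round the rewards up to $G_n(x) = \lceil K g(n,x) \rceil / K$ and consider the value functions
\[
v_N = G_N, \qquad v_n = \max\{G_n, P_n v_{n+1}\}, \quad n < N.
\]
They contain up to $N$ nested maxima and expectations. The next result replaces these by the single expectation \eqref{mix}.

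\begin{theorem} \label{thm:rep}
There is an integer $D$, depending only on $K$, with $K^2 \le D \le \exp(801 \log^2 K)$, such that for every $n \in \{0, \dots, N\}$,
some $\tilde v_n \in \cA_n(D, (N+1)^D)$ satisfies
\[
\sup_{x \in \R^d} |\tilde v_n(x) - v_n(x)| \le 2/K.
\]
\end{theorem}

\begin{proof}
{\em Step 1: A reference intensity.} Let $u_n(x) = \E \max_{m \ge n} G_m(X^{n,x}_m)$,\footnote{This value with perfect
foresight is also the starting point of the expansion in \cite{CG}.} and define
\begin{align*}
\rho_n(x) &= K \big(u_n(x) - P_n u_{n+1}(x)\big) = K\, \E \Big(G_n(x) - \max_{m > n} G_m(X^{n,x}_m)\Big)^+, \quad n < N,\\
H_n(x) &= K \big(u_n(x) - \E\, G_N(X^{n,x}_N)\big), \quad n \le N.
\end{align*}
Then
\begin{equation} \label{H}
0 \le \rho_n \le K, \quad 0 \le H_n \le K, \quad H_N = 0 \quad \mbox{and} \quad H_n = \rho_n + P_n H_{n+1}.
\end{equation}
For nonempty ${\cal S}$, one has
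\[
\max_{m \in {\cal S}} G_m(X^{n,x}_m) = 1 - \frac{1}{K} \sum_{j=0}^{K-1} 1_{\{g(m,X^{n,x}_m) \le j/K \text{ for all } m \in {\cal S}\}}.
\]
So by \eqref{rules}, $G_n, u_n \in \cA_n(1,2)$ and $\rho_n \in \cA_n(1,4K)$.

Set $s_n = v_n - G_n$ and, for $n < N$, $a_n = v_n - P_n v_{n+1} = (G_n - P_n v_{n+1})^+$. Both are nonnegative, and
\begin{equation} \label{arho}
s_n a_n = 0, \qquad a_n \le \rho_n.
\end{equation}
To see the inequality, let $p$ be the probability that $G_m(X^{n,x}_m) < G_n(x)$ for all $m > n$. Stopping at the first
$m > n$ at which this fails shows that $P_n v_{n+1}(x) \ge (1-p) G_n(x)$. Thus $a_n(x) \le p$. Since the rounded rewards are
multiples of $1/K$, $p \le \rho_n(x)$.

{\em Step 2: A regularized Bellman equation.} Let $\lambda = 20 \log K$ and $U = U_1 \cup U_2$, where
\[
U_1 = \{t \in \mathbb{C} : |t| < 1/(10K)\}, \qquad U_2 = \{t \in \mathbb{C} : \lambda |\im t| < \re t, \; |t| < 2K^2\}.
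\]
For $t \in U$, we construct a solution of
\[
F_N = t G_N, \qquad e^{F_n} = e^{P_n F_{n+1}} + t \rho_n e^{t G_n}
\]
in the form $F_n = t v_n + R_n$, where
\begin{equation} \label{R}
R_N = 0, \qquad R_n = \Log \big(e^{P_n R_{n+1} - t a_n} + t \rho_n e^{-t s_n}\big)
\end{equation}
and $\Log$ is the principal branch. We claim that the argument of $\Log$ always has positive real part and that
\begin{equation} \label{Rbound}
|\re R_n(t,x)| \le 4 \log K \quad \mbox{and} \quad |\im R_n(t,x)| \le 1 \quad \mbox{on } U \times \R^d.
\end{equation}
It then follows by backward induction that $R_n$ is measurable in $x$ and holomorphic in $t \in U$, since $P_n$
preserves these properties for bounded functions.

For $t \in U_1$, start from $F_N = tG_N$ and define
\begin{equation} \label{F}
F_n = P_n F_{n+1} + \Log \big(1 + t \rho_n e^{t G_n - P_n F_{n+1}}\big).
\end{equation}
If $|F_{n+1}| \le 1/2$, the exponential has modulus at most $2$, and so the logarithm has modulus at most $4|t|\rho_n$.
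By \eqref{H} and induction, $|F_n| \le |t|(1 + 4H_n) \le 1/2$. Therefore, $R_n = F_n - t v_n$ has modulus less than $1$ and
satisfies \eqref{R}. This proves the claim on $U_1$.

For $t \in U_2$, we take $\Lambda$ from Lemma \ref{lem:cone} and show by backward induction that
\begin{equation} \label{inv}
e^{\Lambda(R_n)} \le 1 + e |t| H_n \quad \mbox{and} \quad \re R_n \ge - \log 2 - \frac{H_n}{2K}.
\end{equation}
Since $1 + 2eK^3 \le K^4$, these inequalities imply $1/4 \le |e^{R_n}| \le K^4$ and $|\im R_n| \le 1/4$, and hence
\eqref{Rbound}. They hold for $n = N$. Assume them for $n+1$, fix $x$, and write $z, a, s, \rho$ for the values of
$P_n R_{n+1}, a_n, s_n, \rho_n$ at $x$. As $e^\Lambda$ is convex, Jensen's inequality shows that $z$ satisfies \eqref{inv}
with $P_n H_{n+1}(x)$ in place of $H_n$. In particular,
\[
1/4 \le |e^z| \le K^4 \quad \mbox{and} \quad |\im z| \le 1/4.
\]
If $\rho = 0$, then $a = 0$ and $R_n(t,x) = z$, and there is nothing more to prove. Otherwise, the argument of $\Log$ in \eqref{R} is
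\[
S = e^{z_1} + e^{z_2} \quad \mbox{for} \quad z_1 = z - ta, \quad z_2 = \Log(t\rho) - ts.
\]
Now $\Lambda$ is sublinear, $\Lambda(-t) \le 0$ and $|\arg t| \le 1/\lambda$. Therefore,
\begin{equation} \label{sum}
e^{\Lambda(z_1)} + e^{\Lambda(z_2)} \le 1 + e|t| P_n H_{n+1}(x) + e |t| \rho = 1 + e|t| H_n(x) \le K^4.
\end{equation}
Next, we show that the two terms of $S$ cannot cancel:
\begin{equation} \label{low}
|S| \ge e^{-\rho/(2K)} \mu \quad \mbox{for} \quad \mu = \min\{|e^z|, 1/2\}.
\end{equation}
Recall from \eqref{arho} that $a = 0$ or $s = 0$. Suppose first that $(a+s)|\im t| \le 1$. One has $|\arg t - \im z| \le 1/2$ and
\[
|S| \ge \re (e^{-i \im z} S) = |e^z| \re e^{-ta} + \rho |t| e^{-s \re t} \cos(\arg t - \im z - s \im t).
\]
If $a = 0$, the cosine is positive, and so $|S| \ge |e^z|$. If $s = 0$, the cosine is at least $1/2$ and
$\re e^{-ta} \ge \max\{0, 1 - |t|a\}$. Since $a \le \rho$, this gives $|S| \ge \mu (1 - |t|a) + \rho |t|/2 \ge \mu$.
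Now suppose that $(a+s)|\im t| > 1$. Then $|e^{-t(a+s)}| \le e^{-\lambda} = K^{-20}$. If $a = 0$, we obtain
\[
|S| \ge |e^z| - 2K^{-18} \rho \ge |e^z| (1 - 8 K^{-18} \rho) \ge |e^z| e^{-\rho/(2K)}.
\]
If $s = 0$, then $|t| \rho \ge |t| a > 1$, and so $|S| \ge 1 - K^{-16} \ge \mu$. This proves \eqref{low}.

By \eqref{low} and \eqref{H}, $\log |S| \ge -\log 2 - H_n(x)/(2K)$. This is the second inequality in \eqref{inv}, and it gives
$|S| \ge 1/4$. By \eqref{sum}, each $e^{z_j}$ either lies in the convex cone $\{|\arg| \le 1/2\}$ or has modulus at most
$K^4 e^{-\lambda/2} = K^{-6}$. So $S$ is within $2K^{-6}$ of this cone, which forces $|\arg S| \le 1$. In particular, $\re S > 0$.
The first inequality in \eqref{inv} now follows from Lemma \ref{lem:cone} and \eqref{sum}.

{\em Step 3: The Taylor coefficients.} Say that a formal series $\sum_j h_j(x) t^j$ is dominated at time $n$ by
$\sum_j w_j t^j$ if $h_j \in \cA_n(j,w_j)$ for all $j$. By \eqref{rules}, domination is preserved by sums and products, and
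$P_n$ carries it from time $n+1$ to time $n$. Consequently, if $F$ is dominated by $M$ and neither has a constant term, then
$\sum_i c_i F^i$ is dominated by $\sum_i |c_i| M^i$ for all real $c_i$. By Cauchy's formula and Fubini's theorem,
$P_n$ acts on the Taylor series of $F_{n+1}$ at $t = 0$ coefficientwise. So \eqref{F} and Step 1 show that the Taylor series of
$F_n$ is dominated at time $n$ by the series $M_n$ given by
\[
M_N(t) = 2t, \qquad M_n(t) = M_{n+1}(t) - \log \big(1 - 4Kt\, e^{2t + M_{n+1}(t)}\big).
\]
These series have nonnegative coefficients. Let $t_0 = 1/(40KN)$. If $M_{n+1}(t_0) \le 1$, then
$4Kt_0 e^{2t_0 + M_{n+1}(t_0)} \le 0.3/N$, and therefore $M_n(t_0) \le M_{n+1}(t_0) + 0.6/N$. By induction,
\begin{equation} \label{maj}
M_n(t_0) \le 2t_0 + 0.6 \le 1 \quad \mbox{for all } n.
\end{equation}

{\em Step 4: Interpolation.} Set
\[
\beta = \frac{1}{4\lambda}, \qquad \varphi(\zeta) = \frac{(1-\zeta)^{-\beta} - 1}{40K}, \qquad
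\eta = \frac{1}{2}(1 + 40K^3)^{-1/\beta}, \qquad D = \lceil \eta^{-2} \rceil.
\]
Then $\varphi(0) = 0$ and $\varphi(1 - 2\eta) = K^2$. Since $K \le 1/\eta \le 2K^{400 \log K}$, $D$ lies in the stated range.
We check that $\varphi$ maps the disc $|\zeta| \le 1 - \eta$ into $U$. There, $y = (1-\zeta)^{-\beta}$ satisfies
$|\arg y| \le \beta \pi/2$ and $|y| \le 2^\beta (1 + 40K^3)$, so that $|\varphi(\zeta)| < 2K^2$. If $|y| < 3$, then
$\varphi(\zeta) \in U_1$. If $|y| \ge 3$, then $\lambda |\im y| \le \pi |y|/8 < |y|/2 \le \re (y - 1)$, and so $\varphi(\zeta) \in U_2$.

By \eqref{Rbound}, $|F_n| \le 3K^2$ on $U$. So Cauchy's estimate gives
\[
F_n(\varphi(\zeta),x) = \sum_{j \ge 0} h_j(x) \zeta^j \quad \mbox{with} \quad |h_j(x)| \le 3K^2 (1-\eta)^{-j}.
\]
The Taylor coefficients of $\varphi$ lie in $[0, 1/(40K)]$, and $\varphi(0) = 0$. Hence, this series is dominated at time $n$ by
$M_n(\varphi(\zeta)) = \sum_j w_j \zeta^j$, and $\varphi(1/(N+1)) \le t_0$. By \eqref{maj}, $\sum_j w_j (N+1)^{-j} \le 1$. Therefore,
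\[
\tilde v_n = K^{-2} \sum_{j=0}^D h_j (1 - 2\eta)^j
\]
belongs to $\cA_n(D,(N+1)^D)$. Since $(1-2\eta)/(1-\eta) \le 1 - \eta$, one has
\[
|\tilde v_n - K^{-2} F_n(K^2, \cdot)| \le 3 \sum_{j > D} (1-\eta)^j \le \frac{3}{\eta} e^{-1/\eta} \le 18 \eta^2 \le \frac{1}{K}.
\]
Finally, $R_n(K^2,\cdot)$ is real, and so \eqref{Rbound} yields $|K^{-2} F_n(K^2,\cdot) - v_n| \le 4K^{-2} \log K \le 1/K$.
\end{proof}

\subsection{Construction of the networks}

As in \cite{BCJ}, a stopping decision of depth $I$ with widths $q_1, \dots, q_{I-1}$ is a function
\begin{equation} \label{net}
f = 1_{[0,\infty)} \circ A_I \circ \relu \circ A_{I-1} \circ \dots \circ \relu \circ A_1,
\end{equation}
where the maps $A_i \colon \R^{q_{i-1}} \to \R^{q_i}$ are affine, $q_0 = d$, $q_I = 1$, and $\relu$ takes the positive part of
each component. For $r \ge 1$, an {\em $r$-polyhedron} is an intersection of at most $r$ sets of the form $\{\ell \le 0\}$ or
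$\{\ell < 0\}$ with $\ell \colon \R^d \to \R$ affine. This includes $\emptyset$ and $\R^d$. Our only structural assumption is the following.

\begin{itemize}
\item[$({\rm P}_r)$] For all $n \le m$, all $c \in \R$ and every value of the noise, $\{x : g(m,X^{n,x}_m) \le c\}$ is an $r$-polyhedron.
For $m = N$, it may also be a union of two $r$-polyhedra.\footnote{This is only needed for the barrier product
in Subsection \ref{subsec:mbrc}.}
\end{itemize}

It holds if every $\Phi_n$ is affine in its first argument and $g(n,\cdot)$ is a nondecreasing function of a maximum of
$r$ affine functions. In an exponential L\'evy model, for example, one has $r = 1$ for basket and spread options and $r = d$ for
calls on the maximum and puts on the minimum.

\begin{theorem} \label{thm:main}
There is an absolute constant $C$ with the following property. Assume $({\rm P}_r)$, and let $\varepsilon \in (0,1]$ and $I \ge 3$.
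Then there exist stopping decisions $f_0, \dots, f_{N-1}$ of the form \eqref{net} with
\[
q_1 \le r\,Q, \quad q_2 \le Q, \quad q_3 = \dots = q_{I-1} = 2, \qquad Q = (N+1)^{\exp(C \log^2(2/\varepsilon))},
\]
such that the stopping times \eqref{tau} satisfy $\E\, g(\tau_n, X_{\tau_n}) \ge V_n - \varepsilon$ for all $n \in \{0, \dots, N\}$.
Each node of the first hidden layer feeds at most one node of the second.
\end{theorem}

\begin{proof}
Let $K = \lceil 10/\varepsilon \rceil$, and take $D$ and $\tilde v_n$ from Theorem \ref{thm:rep}. Fix $n < N$. The function
$\tilde s_n = \tilde v_n - G_n$ is within $2/K$ of $s_n = v_n - G_n$ and belongs to $\cA_n(D,w)$ for $w = 2(N+1)^D$. We apply Maurey's
sampling argument; see \cite{Ba}. Take $J = 2NK^3w^2$ independent copies $(Y_j, {\cal C}_j)$ of a pair representing $\tilde s_n$ as in \eqref{mix}, and set
$\hat s_n = J^{-1} \sum_j Y_j 1_{{\cal C}_j}$. At every $x$, its mean is $\tilde s_n(x)$ and its variance is at most $w^2/J$.
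By Fubini's theorem and Chebyshev's inequality, we can fix a realization of the copies for which
\[
\Prob\big[|\hat s_n(X_n) - \tilde s_n(X_n)| > 1/K\big] \le \frac{1}{2NK}.
\]
By $({\rm P}_r)$ and inclusion--exclusion, the indicator of a no-touch set is a signed sum of at most three indicators of
$(N+2)r$-polyhedra. So $\hat s_n$ is a linear combination of at most $3^D J$ indicators of $D(N+2)r$-polyhedra.
At every fixed $x$, the indicator of $\bigcap_i \{\ell_i \le 0\} \cap \bigcap_j \{\ell'_j < 0\}$ equals
\begin{equation} \label{poly}
\Big(1 - \sum_i (b\, \ell_i(x))^+ - \sum_j (1 + b\, \ell'_j(x))^+ \Big)^+
\end{equation}
for all large $b$.\footnote{This way of cutting out a polyhedron with two ReLU layers is standard; see, e.g., \cite{SRV}.}
Replacing all indicators by \eqref{poly} gives a real-valued network $\nu_n$ with two hidden layers of widths
\[
q_1 = D(N+2) r\, q_2 \quad \mbox{and} \quad q_2 = 3^D J.
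\]
For $b$ large enough, $\Prob[\nu_n(X_n) \neq \hat s_n(X_n)] \le 1/(2NK)$. Then the event
\[
E = \{|\nu_n(X_n) - s_n(X_n)| \le 3/K \mbox{ for all } n < N\}
\]
has probability at least $1 - 1/K$. We define $f_n = 1_{[0,\infty)}(3/K - \nu_n)$. Further layers of width $2$ can be
added by means of $y = y^+ - (-y)^+$. Both $q_1/r$ and $q_2$ are at most $(N+1)^{7D}$. Since $K \le (2/\varepsilon)^4$,
this is at most $Q$ for a suitable absolute constant $C$.

Let $\sigma_n = \min\{m \ge n : s_m(X_m) = 0\}$. The process $(v_m(X_m))_{m \ge n}$, stopped at $\sigma_n$, is a martingale.
So $Z = v_{\tau_n \wedge \sigma_n}(X_{\tau_n \wedge \sigma_n})$ satisfies $\E\, Z = \E\, v_n(X_n) \ge V_n$.
On $E$, one has $\tau_n \le \sigma_n$ and $s_{\tau_n}(X_{\tau_n}) \le 6/K$, and hence
\[
g(\tau_n,X_{\tau_n}) \ge G_{\tau_n}(X_{\tau_n}) - 1/K \ge Z - 7/K.
\]
Outside $E$, $g(\tau_n,X_{\tau_n}) \ge 0 \ge Z - 1$. It follows that $\E\, g(\tau_n,X_{\tau_n}) \ge V_n - 8/K \ge V_n - \varepsilon$.
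\end{proof}

Unbounded rewards can be handled by truncation.

\begin{corollary} \label{cor:L2}
Let $g$ be real-valued. Assume $({\rm P}_r)$ and $B = (\E \max_n g(n,X_n)^2)^{1/2} < \infty$. Then Theorem \ref{thm:main}
holds, with a larger absolute constant $C$, in the form $\E\, g(\tau_n,X_{\tau_n}) \ge V_n - \varepsilon B$.
\end{corollary}

\begin{proof}
We can assume $B > 0$. Truncate $g$ at $\pm b$ for $b = B/\varepsilon$. This preserves $({\rm P}_r)$ and changes the expected reward of every stopping time by at
most $\E (\max_n |g(n,X_n)| - b)^+ \le B^2/(4b) = \varepsilon B/4$. Map $[-b,b]$ affinely onto $[0,1]$, and apply Theorem
\ref{thm:main} with accuracy $\varepsilon^2/4$. The total loss is at most $\varepsilon B/2 + 2b\varepsilon^2/4 = \varepsilon B$.
\end{proof}

\begin{remark}
Condition $({\rm P}_r)$ was only used to turn cells into networks. Suppose instead that for all $n \le m$ and every value of the noise,
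$x \mapsto g(m,X^{n,x}_m)$ is a ReLU network with $L$ hidden layers of width at most $r$. Then one can use the functions
$g(m,X^{n,x}_m) - c$ in place of the $\ell_i(x)$ in \eqref{poly}. The same proof gives $\varepsilon$-optimal stopping decisions
with $L$ hidden layers of width at most $rQ$, followed by two of width at most $Q$. So, also for nonlinear dynamics, almost
optimal stopping takes at most two more layers than the simulation of a single reward.
\end{remark}

\section{Lower bounds on width and depth}
\label{sec:lower}

Both lower bounds hold for a put on the worst of $d$ assets. By a {\em worst-of problem} we mean
\[
X_0 = (1, \dots, 1), \qquad X^i_n = X^i_{n-1} \xi^i_n, \qquad g(n,x) = \min\Big\{1, \Big(1 - \min_{1 \le i \le d} x^i\Big)^+\Big\}
\]
for independent bounded random vectors $\xi_1, \dots, \xi_N$ with positive components. Theorem \ref{thm:main} applies with $r = d$.
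The {\em loss} of a rule is $V_0 - \E\, g(\tau_0,X_{\tau_0})$.

\subsection{Linear width is necessary}

\begin{proposition} \label{prop:width}
For every $d \ge 2$, there is a worst-of problem with $N = 2$ in which the loss is at least $1/20$ whenever $f_1$ is of the form
\eqref{net}, of any depth $I \ge 2$, with $q_1 \le (d-1)/64$.
\end{proposition}

\begin{proof}
Let $Z$ have $d-1$ independent components with density $\sin^2(\pi z/2)$ on $[0,2]$, and let $Z^{(i)}$ be $Z$ with its $i$-th
component set to $0$. According to an independent fair coin, let $Z' = Z$, or $Z' = Z^{(i)}$ for an independent uniform index $i$.
Set $X^j_1 = 1 + bZ'_j$ for $j < d$ and $X^d_1 = 3/4$, where $b$ is so large that $\Prob[b \min_j Z_j < 1] \le 1/20$. At time $2$, the last price
is doubled and the others are halved. The rewards at times $0$ and $1$ are $0$ and $1/4$, so we can assume that the rule does not stop at time $0$.
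The reward at time $2$ is $1/2$ if a component was set to $0$. Otherwise it is $0$, unless $b \min_j Z_j < 1$.

The decision at time $1$ is a function of $AZ'$ for a matrix $A$ of rank at most $q_1$. Let $\Pi$ be the orthogonal projection onto
its row space and $\gamma_i = \Pi_{ii}$. We claim that the total variation distance between the laws of $AZ$ and $AZ^{(i)}$ is at most
$4\sqrt{\gamma_i}$. We can assume $\gamma_i \le 1/16$. The vector $y = (\Pi e_i - \gamma_i e_i)/(1-\gamma_i)$ satisfies $y_i = 0$,
$\|y\|_2^2 = \gamma_i/(1-\gamma_i)$ and $Ay = Ae_i$. So $AZ = A(Z^{(i)} + Z_i y)$. Let $\psi$ be the square root of the density of
$(Z_j)_{j \neq i}$. Given $Z_i \in [0,2]$, the distance between the laws of $Z^{(i)} + Z_i y$ and $Z^{(i)}$ is at most
\[
\|\psi(\cdot - Z_i y) - \psi\|_{L^2} \le 2 \|y \cdot \nabla \psi\|_{L^2} = \pi \|y\|_2 \le 4 \sqrt{\gamma_i},
\]
which proves the claim. Since $\sum_i \gamma_i \le (d-1)/64$, the average of these distances is at most $1/2$. So every function of $AZ'$
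guesses the coin wrongly with probability at least $1/4$, and the loss is at least $(1/4 - 1/20)/4 = 1/20$.
\end{proof}

\subsection{One hidden layer is not enough}

Depth separations in mean square, such as \cite{ES, SRV, Sa}, do not apply here, since \eqref{net} only uses the sign of the network output.
We simplify the nodes by a random restriction, as is common in circuit complexity (see \cite{MB} for ReLU networks), and then use an argument of
Aspnes, Beigel, Furst and Rudich \cite{ABFR}.

\begin{proposition} \label{prop:depth}
Let $m$ and $p$ be positive integers and $d = 108 m^2 p + 1$. There is a worst-of problem with $N = 3$ in which the loss exceeds
$10^{-6} m^{-4}$ whenever $f_1$ is of the form \eqref{net} with $I = 2$ and $q_1 \le p^m/6$.
\end{proposition}

\begin{proof}
{\em Step 1: The model.} Let $k = 36m^2$. Split the first $d-1$ assets into blocks $(l,j)$ of size $p$, where $l \in \{1, \dots, k\}$, and
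$j \in \{1,2,3\}$ is the type of the block. Independently of each other, draw a uniform $\omega \in \{0,1\}^k$, a uniformly chosen marked
asset in each block, and numbers $Z_i$, $i < d$, with $\log Z_i$ uniform on $[0,d^5]$. Set $y_i = 1$ if $i$ is unmarked. For the marked asset
of block $(l,j)$, set $y_i = 1 - \omega_l$ if $j \le 2$ and $y_i = \omega_l$ if $j = 3$. Let
\[
X^i_1 = 1 + y_i Z_i \quad \mbox{for } i < d, \qquad X^d_1 = \frac{7}{10} + \frac{1}{20k^2}.
\]
Each of the first $d-1$ prices is $1$ or at least $2$. At time $2$, one of the following happens, independently of the past.
\begin{itemize}
\item With probability $1/5$, the prices of type $3$ are doubled, and $X^d_2 = 1$.
\item With probability $2/5$, the prices of types $1$ and $2$ are doubled, and $X^d_2 = 1$.
\item With probability $2/5$, the prices of types $2$ and $3$ are doubled, and $X^d_2 = 1 - c/2$, where $c$ is uniform on
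$\{1/k, 3/k, \dots, (k-1)/k\}$.
\end{itemize}
At time $3$, the last price is doubled, and for each type, the prices in one independently and uniformly chosen block are halved.
Prices that are not mentioned stay the same. Since $X^d_1$ is deterministic, this is a worst-of problem.

The final reward is $1/2$ if a halved block contained a price $1$ at time $2$, and $0$ otherwise. With $s = \sum_l \omega_l$ and $u = s/k$,
the optimal values at time $2$ in the three cases are therefore $(2u - u^2)/2$, $(1-u)/2$ and $\max\{c,u\}/2$. The mean of $\max\{c,u\}$ over $c$ is
$1/2 + 2\lfloor s^2/4 \rfloor/k^2$. So at time $1$, the continuation value and the reward are
\[
\frac{3}{10} - \frac{1_{\{s \text{ odd}\}}}{10k^2} \quad \mbox{and} \quad \frac{3}{10} - \frac{1}{20k^2}.
\]
It is optimal to stop at time $1$ exactly if $s$ is odd, and each wrong decision costs at least $1/(20k^2)$. Stopping at time $0$ costs more than $1/4$.

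{\em Step 2: A single node.} Given the marks and the $Z_i$, the input of a hidden node is an affine function
$h(\omega) = b + \sum_{i < d} w_i Z_i y_i$ of $\omega$. We show that with probability at least $1 - 3p^{-m}$, the indicator $1_{\{h > 0\}}$ depends on at most
$2m$ components of $\omega$. Discard the indices with $w_i = 0$. We can assume that more than $m$ remain.
The numbers $\mu_i = |w_i| Z_i$ are almost surely distinct. Let $\gamma = e^{-d^2}$, and consider the following events:
\begin{itemize}
\item[(a)] the $m$ largest $\mu_i$ all belong to marked assets;
\item[(b)] for some $i$, at least $m$ other $\mu_j$ lie in $[\gamma \mu_i, \mu_i]$;
\item[(c)] $|h(\omega)| \le d \gamma \mu_i$ for some $\omega \in \{0,1\}^k$ and some unmarked $i$.
\end{itemize}
Conditioning on the $Z_i$ shows that (a) has probability at most $p^{-m}$. The probability of (b) is at most
$d^{m+1} (d^2/d^5)^m \le p^{-m}$. For fixed $\omega$ and $i$, and given everything but $Z_i$, the inequality in (c) confines $\log Z_i$
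to an interval of length at most $\log((1 + d\gamma)/(1 - d\gamma)) \le 4d\gamma$. So (c) has probability at most
$2^k \cdot 4\gamma/d^3 \le p^{-m}$, where we used $2^k p^m \le d^d$.

If none of these events occurs, choose an unmarked $i$ for which $\mu_i$ is among the $m$ largest. Fewer than $2m$ other indices satisfy
$\mu_j \ge \gamma \mu_i$, and each $y_j$ depends on at most one component of $\omega$. If $\omega$ and $\omega'$ agree in the components
belonging to these indices, then $|h(\omega) - h(\omega')| \le d\gamma \mu_i < |h(\omega)|$. So $h(\omega)$ and $h(\omega')$ have the same sign, as claimed.

{\em Step 3: Parity.} By Step 2 and a union bound, with probability at least $1/2$ over the marks and the $Z_i$, one has
$f_1(X_1) = 1_{\{\nu(\omega) \ge 0\}}$ for all $\omega$, where $\nu$ is a polynomial of degree at most $2m+1$. After adding a small positive constant, $\nu$ has no zeros on $\{0,1\}^k$.
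Let $k' = k/2 - m - 1$, and suppose that the decision is wrong for fewer than $\sum_{j \le k'} \binom{k}{j}$ values of $\omega$. Then some nonzero
multilinear polynomial $\chi$ of degree at most $k'$ vanishes at all of them. The function $(-1)^{s+1} \nu \chi^2$ is nonnegative and not identically zero on $\{0,1\}^k$.
But its mean is $0$, since $\nu \chi^2$ has degree less than $k$. This contradiction, together with $2^{-k} \binom{k}{j} \le k^{-1/2}$, shows that the fraction of wrong decisions is at least
\[
2^{-k} \sum_{j \le k'} \binom{k}{j} \ge \frac{1}{2} \Big(1 - \frac{2m+1}{\sqrt{k}}\Big) \ge \frac{1}{4}.
\]
So the loss is at least $1/(160k^2) > 10^{-6} m^{-4}$.
\end{proof}

\begin{remark}
Fix $N \ge 3$ and $\varepsilon < 1/20$; both models extend to horizon $N$ by keeping the prices constant. By Theorem \ref{thm:main} and Proposition \ref{prop:width},
the number of nodes needed in the hardest worst-of problems is of exact order $d$ at every depth $I \ge 3$. At depth $2$ and for small $\varepsilon$, Proposition \ref{prop:depth}
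forces an exponent of $d$ at least of order $\varepsilon^{-1/4}$. In both models, $g(1,X_1)$ is constant. So it does not help to add the reward to the
inputs of the network, as is done in \cite{BCJ}. The prices in Proposition \ref{prop:depth} range over exponentially many orders of size $e^{d^5}$ and do not
satisfy the moment conditions of \cite{Go}. We do not know whether the same separation occurs in Black--Scholes models with bounded
volatilities, or what the optimal dependence on $\varepsilon$ is at depth $3$.
\end{remark}

\section{Examples}
\label{sec:ex}

We now apply Corollary \ref{cor:L2}, with $I = 3$, to the problems that were solved numerically in \cite{BCJ}.

\subsection{Max-call options with arbitrarily many exercise dates}
\label{subsec:maxcall}

Consider the Black--Scholes model
\[
S^i_t = s^i_0 \exp\big([\alpha - \delta_i - \sigma_i^2/2]t + \sigma_i W^i_t\big), \quad i = 1, \dots, d,
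\]
with $s^i_0 > 0$, interest rate $\alpha \ge 0$, dividend yields $\delta_i \in [0,\delta]$, volatilities $\sigma_i \in [0,\sigma]$ and a Brownian motion $W$
whose components are standard and have arbitrary constant correlations. For exercise dates $0 = t_0 < \dots < t_N = T$ and a strike $\kappa \ge 0$, let $X_n = S_{t_n}$ and
$g(n,x) = e^{-\alpha t_n} (\max_i x^i - \kappa)^+$.

\begin{proposition}
For every $\varepsilon \in (0,1]$, there is a number $Q$, depending only on $\varepsilon$, $\delta T$ and $\sigma^2 T$, such that
\[
\E\, g(\tau_0, X_{\tau_0}) \ge V_0 - \varepsilon (V_0 + \kappa)
\]
for stopping decisions of depth $3$ with $q_1 \le dQ$, $q_2 \le Q$ and at most $dQ$ nonzero parameters each.
\end{proposition}

\begin{proof}
Let $Y_t = e^{-\alpha t} \max_i S^i_t$. Then $e^{\delta t} Y_t$ is a submartingale, the reward at an exercise date $t$ is $(Y_t - \kappa e^{-\alpha t})^+$, and
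$\E\, Y_\tau \le V_0 + \kappa$ for every stopping time $\tau$ with values in $\{t_0, \dots, t_N\}$. Let $J = \max\{1, \lceil 2\delta T/\varepsilon \rceil\}$.
Retain $t_0$ and the last exercise date in each interval $((j-1)T/J, jT/J]$ that contains one. If $\tau'$ is the first retained date not before $\tau$, Jensen's inequality gives
\[
\E (Y_{\tau'} - \kappa e^{-\alpha \tau'})^+ \ge \E (e^{-\delta T/J} Y_\tau - \kappa e^{-\alpha \tau})^+
\ge \E (Y_\tau - \kappa e^{-\alpha \tau})^+ - \frac{\varepsilon}{2}(V_0 + \kappa).
\]
By the Markov property, it is therefore enough to solve the problem on the at most $J+1$ retained dates with accuracy $\varepsilon(V_0 + \kappa)/2$
and to set $f_n \equiv 0$ at the others.

The variable $\log Y_T$ is a $\sigma\sqrt{T}$-Lipschitz function of a standard Gaussian vector. An $L$-Lipschitz function $F$ of such a vector satisfies
$\E\, e^{2(F - \E F)} \le e^{2L^2}$; see \cite[Theorem 5.5]{BLM}. Hence, $\E\, Y_T^2 \le e^{2\sigma^2 T} (\E\, Y_T)^2$. By Doob's inequality, the constant in
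Corollary \ref{cor:L2} satisfies $B \le 2 e^{\delta T + \sigma^2 T}(V_0 + \kappa)$. Now apply the corollary with $r = d$ and accuracy
$\varepsilon e^{-\delta T - \sigma^2 T}/4$. All polyhedra in the construction are boxes. So each node of the first hidden layer reads one price and feeds one node,
and there are at most $3q_1 + 2q_2 + 1$ nonzero parameters. The result follows by enlarging $Q$.
\end{proof}

\subsection{Callable reverse convertibles with barriers}
\label{subsec:mbrc}

In \cite[Subsection 4.2]{BCJ}, the state consists of $d$ prices, which evolve by independent positive factors, and a flag $x^{d+1}$ recording whether one of the prices has touched a lower
barrier. We extend the dynamics to $\R^{d+1}$ by reading $x^{d+1} \ge 1/2$ as ``touched''. The reward is the negative of the issuer's discounted payments. It is
deterministic before maturity. The final payment is the nominal amount, unless the barrier has been touched and the smallest price is at most the strike, in which
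case it is that price. Assume, as in \cite{BCJ}, that the strike does not exceed the nominal amount. For fixed noise, the set of states leading to a final payment of at least $c$
is then either empty or a union of two boxes. On one of them the barrier is never touched, and on the other all final prices are large enough.
So $({\rm P}_{d+1})$ holds. Corollary \ref{cor:L2}, applied from the first call date on, gives $q_1 \le (d+1)Q$ and $q_2 \le Q$ with $Q$ depending only on
$N$ and $\varepsilon$, however often the barrier is monitored.

\subsection{Fractional Brownian motion}

Let $W^H$ be a fractional Brownian motion with Hurst parameter $H$, let $t_n = n/N$, and consider the $N$-dimensional Markov process
$X_n = (W^H_{t_n}, \dots, W^H_{t_1}, 0, \dots, 0)$ with reward $g(n,x) = x^1$. Since $W^H$ is Gaussian, each new value is a linear function of the previous ones plus an
independent normal variable. So $({\rm P}_1)$ holds, and $B^2 \le \E \sup_{t \le 1} (W^H_t)^2 < \infty$. Retaining at most $J+1$ dates as in Subsection \ref{subsec:maxcall} costs
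at most
\[
\E \sup \big\{|W^H_t - W^H_s| : s,t \in [0,1], \; |t-s| \le 1/J\big\},
\]
which tends to $0$ as $J \to \infty$ by continuity and dominated convergence. Hence, there are $\varepsilon$-optimal stopping decisions with two hidden layers whose widths depend only on
$H$ and $\varepsilon$, although the dimension of the problem equals the number of time steps.

\end{document}
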